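# Seeded Matching of Weakly Correlated Graphs via Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graphs are subsampled from $\mathcal G(n,p)$ at rate $s$, the labels of one are scrambled, and a fraction $\alpha$ of the true correspondences is revealed. Mossel and Xu match two vertices when they are the roots of starlike trees ending at the same seeds. We ask which trees should be used, and whether anything does better than trees. We work with $np=n^{a+o(1)}$, $0<a<1$, and $\lambda=nps^2=n^{o(1)}$, so the graphs have polynomial degrees but share few edges.

For constant $\lambda$ and $\alpha$, trees match a fraction $y$ of the vertices in time $n^{2+a+o(1)}$, where $y$ is given by an explicit recursion. For all but countably many $a$, this fraction is exactly optimal among polynomials of degree $n^{o(1)}$. It is also optimal among all estimators when $\lambda(1-y)<1$.

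For $\lambda\to\infty$, the critical seed fraction is $\lambda^{-1/a+o(1)}$. Above it, exact recovery takes polynomial time down to the information-theoretic limit $\lambda-\log n\to\infty$. Below it, low-degree polynomials recover nothing.

## 1 Introduction

This paper determines how much of a hidden vertex correspondence can be recovered efficiently from seeds when two graphs share a polynomially small fraction of their edges. We use the correlated Erdős–Rényi model of [PG11], seeded as in [MX18].

**Definition 1 (The model $\mathcal G(n,p;s,\alpha)$).** Draw $G_0\sim\mathcal G(n,p)$. Form $G_1$ and $G_2^*$ independently by keeping each edge of $G_0$ with probability $s$. Relabel $G_2^*$ by a uniform permutation $\pi^*$ to obtain $G_2$. Put each vertex in the seed set $I_0$ independently with probability $\alpha$. We observe $G_1$, $G_2$ and $\pi_0=\pi^*|_{I_0}$.

Write $\lambda=nps^2$ for the average degree of the intersection graph $G_1\wedge G_2^*$. Mossel and Xu [MX18] showed that, in sparse graphs, few seeds give exact recovery in polynomial time down to the information-theoretic limit $\lambda-\log n\to\infty$. Their first algorithm looks for a starlike tree that occurs in both graphs with the same seeds as leaves. They also treated the dense regime $np\asymp n^a$. Since they take $s=\Theta(1)$, that regime lies far above the limit.

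We study dense graphs near the limit. Throughout, $a\in(0,1)$ is fixed,
$$np=n^{a+o(1)},\qquad \lambda\text{ is a positive constant, or }\lambda\to\infty\text{ with }\lambda=n^{o(1)}.$$
Thus $s=n^{-a/2+o(1)}$. Each observed graph has edge density $q=ps=n^{-1+a/2+o(1)}$, and $nq^2=\lambda p$.

Without seeds, the statistical limits of this regime are well understood [CK17, WXY22, DD23]. In particular, Du [Du25] found the optimal recoverable fraction for constant $\lambda$, using an inefficient estimator. The polynomial-time seedless algorithms of [MWXY23, DL23] need non-vanishing correlation, and [DDL23] gives low-degree evidence that seedless detection is hard here.

With seeds, counting common seeded neighbors works when $\alpha\lambda\ge24\log n$ [KL14], and sharp results are known when almost every vertex is a seed [FN26]. The closest earlier work is percolation graph matching [YG13, KHG15], which repeatedly matches pairs that have $r$ matched common neighbors. For an integer $r\ge2$, and $p$ small enough in terms of $r$, it succeeds from a seed fraction of order $\lambda^{-r/(r-1)}$. This exponent never exceeds $2$.

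Stars and starlike trees are two of many ways to join a vertex to the seeds. This suggests two questions.

**Question 1.** Which trees with seeded leaves identify their root, and how many vertices do they match?

**Question 2.** Can any other method match more?

### 1.1 Main Results

Fix $b\in(0,1)$. On a finite rooted tree with some marked vertices, define the *value* of a vertex by
$$X_v=\begin{cases}1& v\text{ marked},\\ \min\Big\{1,\ \sum_{c\text{ child of }v}(X_c-b)_+\Big\}&\text{otherwise}.\end{cases}\tag{1}$$
Each mark sends one unit toward the root, each edge leaks $b$, and each vertex holds at most one unit.

Let $\mathcal T$ be the Galton–Watson tree with $\mathrm{Pois}(\lambda)$ offspring, with each vertex marked independently with probability $\alpha$. Let $X^{(t)}$ be the root value computed on the first $t$ generations. It increases to a limit $X$. Set
$$y(b)=\mathbb P\{X=1\}.$$
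The function $y$ is nonincreasing, so its one-sided limits $y(a+)$ and $y(a-)$ agree for all but countably many $a$.

**Theorem 1.** Fix $\lambda>0$, $\alpha\in(0,1)$ and $\epsilon>0$. With suitable parameters and with high probability, Algorithm 1 runs in time $n^{2+a+o(1)}$ and outputs a partial matching with at least $(y(a+)-\epsilon)n$ correct pairs and at most $n^{1-\Omega(1)}$ wrong pairs.

For Question 2, define
$$\mathrm{MMSE}_{\le D}=\inf_f\ \frac1n\,\mathbb E\sum_{u,v}\big(f_{uv}-\mathbf 1\{\pi^*(u)=v\}\big)^2 .$$
Each $f_{uv}$ is a polynomial of degree at most $D$ in the edge indicators of $G_1,G_2$, with coefficients depending arbitrarily on $\pi_0$. The estimator $f=0$ has error $1$.

**Theorem 2.** Fix $\lambda>0$, $\alpha\in(0,1)$ and $\epsilon>0$. There are constants $D_0$ and $c>0$ such that, for large $n$ and all $D_0\le D\le n^c$,
$$1-y(a-)-\epsilon\ \le\ \mathrm{MMSE}_{\le D}\ \le\ 1-y(a+)+\epsilon .$$

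If trees leave fewer than $n/\lambda$ vertices unmatched, unlimited computation does not help either.

**Theorem 3.** Fix $\lambda>0$ and $\alpha\in(0,1)$. Suppose that $y$ is continuous at $a$ and that $\lambda(1-y(a))<1$. Then every estimator agrees with $\pi^*$ on at most $(y(a)+o(1))n$ vertices in expectation.

We next let $\lambda$ grow.

**Theorem 4.** Suppose $\lambda\to\infty$ with $\lambda=n^{o(1)}$, and fix $\epsilon>0$.

1. If $\alpha\ge\lambda^{-1/a+\epsilon}$, then Algorithm 1 with suitable constant parameters matches $n-o(n)$ vertices correctly with high probability. If also $\lambda-\log n\to\infty$, then Algorithm 2 outputs $\pi^*$ in polynomial time with high probability.
2. If $\alpha\le\lambda^{-1/a-\epsilon}$, then $\mathrm{MMSE}_{\le n^c}\to1$ for some $c>0$.

For example, take $np=n^{1/10}$ and $\lambda=2\log n$. Percolation with an integer threshold needs at least order $n/\log^2n$ seeds. The threshold in Theorem 4 is $n/(\log n)^{10+o(1)}$. The obstruction in part 2 is computational, since exact recovery is statistically possible here without seeds [CK17].

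**Remark 1.** The inequality in Theorem 3 holds if $\lambda(1-\alpha)<1$. It also holds if $\lambda\ge\lambda_0(a,\epsilon)$ and $\alpha\ge\lambda^{-1/a+\epsilon}$. Indeed, Lemma 3 then gives $y(a)\ge1/2$, so
$$1-y(a)\le\mathbb P\{\mathrm{Pois}(\lambda/2)<1/(1-a)\}<1/\lambda .$$
At continuity points of $y$, this many seeds therefore close the statistical-computational gap entirely.

**Remark 2.** At a jump of $y$ we obtain only the one-sided bounds, as in the seedless theorem of [Du25]. Outside Theorem 3, our lower bounds concern polynomials. They are evidence of hardness for general efficient algorithms, not a proof of it.

### 1.2 Key Algorithmic Ideas and Analysis Techniques

A common edge multiplies the likelihood of a matching by about $n^{1-a}$, while guessing the partner of a vertex costs a factor $n$. So we use trees in which every set of unseeded vertices touches more than $1/(1-a)$ edges per vertex. Recursion (1) detects these trees.

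This accounting underlies [DD23, Du25] and, in another setting, the rigid extensions of Shelah and Spencer [SS88]. Recursion (1) is a seeded form of the load-balancing recursion of [Haj90, AS16]. When $1/(1-b)$ is an integer, it reduces to bootstrap percolation [JŁTV12].

For the lower bound, we reveal all vertices that can be reached from the seeds by adding such dense sets. We then show that polynomials learn nothing about the remaining vertices. Following Schramm and Wein [SW22], we average over the hidden structure and use only the independence of the noise. The difficulty is that the hidden labels form a permutation. Even, Giraud and Verzelen [EGV25] handle such dependence in other models through cumulants. We use a Kirkwood–Salsburg-type expansion that removes one hidden vertex at a time.

## 2 Our Algorithms

### 2.1 Matching by Witness Trees

**Definition 2.** A *$b$-witness* is a finite tree with an unmarked root such that all marked vertices are leaves and every set $W$ of unmarked vertices touches at least $|W|/(1-b)$ edges.

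Unmarked vertices have degree at least two, so the marks are exactly the leaves. A starlike tree with $m$ legs of length $\ell$ is a witness only if $m(1-b\ell)\ge1$. Its leg length is thus an integer below $1/b$. General trees avoid this rounding.

A *common copy* of a witness $T$ at $(u,v)$ is a pair of embeddings $\varphi_1:T\to G_1$ and $\varphi_2:T\to G_2$ that send the root to $u$ and $v$. Unmarked vertices must go to unseeded vertices. Each marked vertex $x$ must satisfy $\varphi_1(x)\in I_0$ and $\varphi_2(x)=\pi_0(\varphi_1(x))$.

> **Algorithm 1: Graph matching based on witness trees**
>
> **Input:** $G_1,G_2,\pi_0$, a number $b\in(a,1)$, an integer $k$.
> 1. List all pairs $(u,v)$ at which some $b$-witness with at most $k$ edges has a common copy.
> 2. Discard every listed pair that shares a vertex with another listed pair.
> 3. Output the remaining pairs together with $\pi_0$.

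Step 1 uses color coding [AYZ95]. For each of the $O(1)$ witnesses $T$, color the vertices of both graphs independently and uniformly by $V(T)$. Dynamic programming from the leaves finds the roots of all color-respecting common copies in time $O(n^2+|E(G_1)||E(G_2)|)=n^{2+a+o(1)}$. A given copy respects the colors with probability $\Omega(1)$, so $O(\log n)$ repetitions produce the whole list with high probability.

### 2.2 From Almost Exact to Exact Recovery

A *common edge* of a partial matching $\sigma$ is an edge of $G_1$ that $\sigma$ maps to an edge of $G_2$. Put $R=\lceil9/(1-a)\rceil$. The next algorithm combines core pruning [CKMP19], percolation [YG13] and the low-degree-vertex step of [MX18].

> **Algorithm 2: Exact graph matching**
> 1. Let $\sigma$ be the output of Algorithm 1.
> 2. While some pair of $\sigma$ lies on fewer than $2R$ common edges, delete it.
> 3. While some pair of unmatched vertices would create at least $R$ common edges, add it.
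> 4. Add simultaneously all pairs of unmatched vertices that would create a common edge with $\sigma$. Output the result.

## 3 Analysis of Algorithm 1

Except in Section 5.2, we relabel so that $\pi^*=\mathrm{id}$ and write $H=G_1\wedge G_2\sim\mathcal G(n,\lambda/n)$. Seeds are regarded as marked. Standard properties of $H$ are collected in Lemma 7 of Appendix C.

### 3.1 Witnesses and Closures

In a multigraph, let $e(S)$ count the edges inside $S$, and put $e(W\mid S)=e(W\cup S)-e(S)$. Write $r_b=1/(1-b)$.

A *$(b,k)$-move* from $S$ is a nonempty set $W$ outside $S$ with $|W|\le k$ and $e(W\mid S)\ge r_b|W|$. It is *minimal* if no proper subset is a move. A set is *closed* if there is no move from it.

**Lemma 1.**

1. If $W$ is a minimal move from $S$, then every closed set $C\supseteq S$ contains $W$. Hence repeated minimal moves lead from $S$ to its smallest closed superset, denoted $\mathrm{cl}_{b,k}(S)$.
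2. In a finite rooted tree with marked set $M$ and unmarked root, the following are equivalent: the root has value $1$; the root lies in $\mathrm{cl}_{b,\infty}(M)$; some subtree with the same root is a $b$-witness.

*Proof.* (1) Suppose $W\not\subseteq C$. Minimality gives $e(W\cap C\mid S)\le r_b|W\cap C|$. Then
$$e(W\setminus C\mid C)\ge e(W\mid S)-e(W\cap C\mid S)\ge r_b|W\setminus C|,$$
so $C$ is not closed.

(2) The function $\Phi(S)=(1-b)e(S)-|S|$ is supermodular, so it has a largest maximizer $S^*$ among sets containing $M$. This set is closed. If $C\supseteq M$ is closed, then
$$e(S^*\setminus C\mid C)\ge e(S^*\setminus C\mid S^*\cap C)\ge r_b|S^*\setminus C|,$$
which forces $S^*\subseteq C$. So $S^*=\mathrm{cl}_{b,\infty}(M)$.

In the subtree rooted at an unmarked vertex $v$, let $\delta_v$ be the maximum of $\Phi$ with $v$ included minus its maximum with $v$ excluded. Put $\delta_v=\infty$ for marked $v$. Optimizing over each child separately gives
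$$\delta_v=-1+\sum_c\big(\min\{\delta_c,0\}+1-b\big)_+ .$$
Hence $X_v=1+\min\{\delta_v,0\}$, and the root has value $1$ exactly when it lies in $S^*$.

If the root lies in $S^*$, take its component in $S^*\setminus M$ together with the marked neighbors of that component. This is a witness, because deleting unmarked vertices from $S^*$ cannot increase $\Phi$. Conversely, the full vertex set of a witness maximizes $\Phi$ on that witness. So its root has value $1$, and adding branches only raises values. ∎

### 3.2 Bounding the Number of Wrong Copies

**Lemma 2.** Let $T$ be a fixed $b$-witness with $b>a$. Let $Y_{uv}$ count its common copies at $(u,v)$ with $\varphi_1\ne\varphi_2$. Then
$$\mathbb E\sum_{u,v}Y_{uv}^2\le n^{1-(b-a)/2+o(1)}.$$

*Proof.* Fix $I_0$ and a vertex set $Q$ of bounded size, and regard all edges inside $Q$ as present. We bound the expected number of common copies with each of the $O(1)$ overlap patterns.

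Let $W_i=\{x:\varphi_i(x)\notin Q\}$, and let $e_i$ count the edges of $T$ touching $W_i$. Call one of these vertices or edges *private* if its image is not used by the other embedding. Suppose that $\varphi_i$ has $x_i$ private vertices and $g_i$ private edges.

The copy uses $\frac12\sum_i(|W_i|+x_i)$ vertices outside $Q$. A private edge is present with probability $q$. A shared edge is present in both graphs with probability $\lambda/n$. The expected number of copies is therefore at most $n^{E+o(1)}$, where
$$E=\frac12\sum_{i=1}^2\Big[(|W_i|-e_i)+\big(x_i-(1-a)g_i\big)\Big].$$
Private vertices are unmarked and touch only private edges, so $x_i\le(1-b)g_i$. The second term in the bracket is thus at most $-(b-a)g_i$. The first equals $1$ if $W_i=V(T)$ and is at most $0$ otherwise.

First take $Q=\emptyset$. If $g_1=g_2=0$, then $\varphi_2^{-1}\varphi_1$ is an automorphism of $T$ fixing every leaf, so $\varphi_1=\varphi_2$. Hence $\mathbb E\sum Y_{uv}\le n^{1-(b-a)/2+o(1)}$.

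Next condition on one copy being present, and let $Q$ be its vertex set. A second copy at the same pair has $W_i\neq V(T)$ for both $i$, so $E\le0$. The second moment is therefore at most $n^{o(1)}$ times the first. ∎

### 3.3 Completing the Proof of Theorem 1

Choose $a<b<b'$ with $y(b')>y(a+)-\epsilon/2$. Suppose that the root of $\mathcal T$ is unmarked and that $X=1$ at parameter $b'$. At parameter $b$, the limiting sum in (1) is then strictly larger than $1$. So $X^{(t)}=1$ for some finite $t$, and Lemma 1 provides a $b$-witness. Consequently, for some $k$,
$$\mathbb P\{\text{the root is marked or has a $b$-witness with at most $k$ edges}\}>y(a+)-\epsilon/2.\tag{2}$$

By Lemma 7(3), the same fraction of vertices of $H$, up to $o(1)$, have this property. For each such unseeded $u$, Algorithm 1 lists $(u,u)$. By Lemma 2 and Markov's inequality, it lists at most $n^{1-(b-a)/4}$ wrong pairs with high probability. Each wrong pair causes at most two correct pairs to be discarded. ∎

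### 3.4 Witnesses at Growing Degree

**Lemma 3.** Let $b=g/h\in(0,1)$ be in lowest terms, and let $0<\beta<1/b$. There is $t$ such that $\mathbb P\{X^{(t)}=1\}\to1$ as $\lambda\to\infty$ with $\alpha\ge\lambda^{-\beta}$.

*Proof.* By monotonicity take $\alpha=\lambda^{-\beta}$. Let $\kappa_*$ be the infimum of all $\kappa\ge0$ such that, for some $t$, we have $\mathbb P\{X^{(t)}=1\}\ge\lambda^{-\kappa}$ for large $\lambda$.

For $x\in\{1,\dots,h\}$, let $\kappa(x)$ be the infimum of all $\kappa\ge0$ such that, for some $t$ and every fixed $\delta>0$,
$$\mathbb P\Big\{\sum_{i\le\mathrm{Pois}(\delta\lambda)}(X_i^{(t)}-b)_+\ge x/h\Big\}\ge\lambda^{-\kappa}\quad\text{for large }\lambda .$$
Here the $X_i^{(t)}$ are independent copies of $X^{(t)}$. Clearly $\kappa_*\le\min\{\beta,\kappa(h)\}$.

Splitting the Poisson sum into two independent halves gives
$$\kappa(x+x')\le\kappa(x)+\kappa(x')\qquad(x+x'\le h).$$
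Requiring one large summand gives
$$\kappa(h-g)\le(\kappa_*-1)_+,\qquad \kappa(x-g)\le(\kappa(x)-1)_+\qquad(g<x\le h).$$

Suppose $\kappa_*>0$, and put $\zeta=\kappa_*/h<1/g$. Call $x$ *cheap* if $\kappa(x)<\zeta x$. Since $(\zeta x-1)_+<\zeta(x-g)$ for $x>g$, we obtain three facts:

- $h-g$ is cheap.
- If $x>g$ is cheap, then so is $x-g$.
- If $x\le g$ is cheap, then so is $x+h-g$.

The cheap set is thus nonempty and invariant under $x\mapsto x-g \pmod h$. As $\gcd(g,h)=1$, it contains $h$. Then $\kappa_*\le\kappa(h)<\zeta h=\kappa_*$, a contradiction.

So $\kappa_*=0$, and $\mathbb P\{X^{(t)}=1\}\ge\lambda^{-1/2}$ for some $t$ and large $\lambda$. One generation later, the root has $h$ children of value $1$ with probability $1-o(1)$. ∎

*Proof of the first claim of Theorem 4(1).* Choose a rational $b=g/h>a$ with $1/b>1/a-\epsilon$, and apply Lemma 3. All values are multiples of $1/h$, so we may retain at most $h$ children of each vertex without changing its value. By Lemma 1, with probability $1-o(1)$ the root is marked or has a witness with at most $k=(h+1)^t$ edges. Conclude as in Section 3.3. ∎

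## 4 Analysis of Algorithm 2

For a partial matching $\sigma$, let $m(\sigma)$ count its wrong pairs, and let $\mathrm{bad}(\sigma)$ count its common edges that touch a wrong pair. Call $\sigma$ *saturated* if it contains $(v,v)$ for every $v$ that appears in no wrong pair. Saturating a matching can only increase $\mathrm{bad}(\sigma)$. The next lemma is proved in Appendix B.

**Lemma 4.** Each of the following holds with high probability.

1. $\mathrm{bad}(\sigma)<R\,m(\sigma)$ for every $\sigma$ with $m(\sigma)\ge1$.
2. For constant $\lambda$, fixed $c\in(0,1)$ and $z=(1+o(1))/p$, every $m\ge n^{1-c}$ satisfies
$$\sum_{\sigma\text{ saturated},\ m(\sigma)=m}z^{\mathrm{bad}(\sigma)}\le n^{(1+4c)m}.$$

### 4.1 Success on the Intersection of Good Events

Assume $\lambda-\log n\to\infty$. Call a vertex *low* if its degree in $H$ is at most $R+5$. Suppose that Step 1 gives $n-o(n)$ correct pairs, that Lemma 4(1) holds, and that:

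- (a) Any two disjoint sets of size at least $n/4$ are joined by at least $\lambda n/32$ edges of $H$.
- (b) Every set of size $v\in[n/\lambda^3,n/2]$ sends at least $\lambda v/4$ edges of $H$ to its complement.
- (c) Every nonempty set of size $v\le n/\lambda^3$ spans fewer than $2v$ edges of $H$.
- (d) $H$ has no isolated vertex. No two low vertices are adjacent in $H$ or have a common neighbor in the union $G_1\vee G_2$.

After Step 2 we have $\mathrm{bad}(\sigma)\ge Rm(\sigma)$, so no wrong pair remains. Suppose that $\lceil n/4\rceil$ correct pairs were deleted. The first $\lceil n/4\rceil$ of them would each have fewer than $2R$ edges to the other correct pairs, contradicting (a). So at least $n/2$ pairs remain.

Step 3 adds only correct pairs, again by Lemma 4(1). Let $L$ be the unmatched set after this step. Each vertex of $L$ has fewer than $R$ neighbors outside $L$, so $|L|<n/\lambda^3$ by (b). By (d), every vertex has at most one low neighbor. A non-low vertex of $L$ therefore has at least six non-low neighbors in $L$. By (c), there is no such vertex.

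Thus $L$ consists of low vertices. By (d), each has a matched neighbor in $H$, and no wrong pair from $L$ creates a common edge. Step 4 outputs $\pi^*$.

### 4.2 Bounding the Probability of Good Events

By Chernoff's bound, (a) fails with probability at most $3^ne^{-\lambda n/128}$, and (b) with probability at most $\sum_v(e\lambda^3e^{-\lambda/16})^v$. Property (c) follows from Lemma 7(2).

For (d), the expected number of isolated vertices is $o(1)$. Moreover,
$$\mathbb P\{\mathrm{Bin}(n-3,\lambda/n)\le R+5\}\le n^{-1+o(1)}.$$
So the expected number of offending pairs of low vertices is at most $(n\lambda+4n^3q^2)n^{-2+o(1)}=o(1)$. This completes the proof of Theorem 4(1). ∎

## 5 Analysis of Low-Degree Polynomials

### 5.1 The Upper Bound in Theorem 2

Take $b,k$ as in (2), and suppose that the root of $\mathcal T$ is unmarked. Expand the indicator of the event in (2) as a multilinear function of the edges of $\mathcal T$. This gives $\sum_{T\subseteq\mathcal T}c(T)$, where $c(T)$ depends only on the marked rooted isomorphism type of $T$, and $|c(T)|\le2^{e(T)}$.

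By inclusion–exclusion, only unions of witnesses with at most $k$ edges occur. Such unions have depth at most $k$ and are again witnesses. Indeed, for $W\subseteq T_1\cup T_2$, count the edges of $T_1$ touching $W\cap T_1$ and the edges of $T_2$ touching $W\setminus T_1$. These edge sets are disjoint.

Let $Z_t$ be the sum of $2^{e(T)}$ over all rooted subtrees of depth at most $t$. Then $Z_0=1$ and
$$\mathbb EZ_{t+1}^2=\exp\big(\lambda(\mathbb E(1+2Z_t)^2-1)\big)<\infty .$$
So the expansion truncated to $e(T)\le K$ converges in $L^2$ as $K\to\infty$.

For seeded $u$, put $f_{uv}=\mathbf 1\{\pi_0(u)=v\}$. For unseeded $u$, sum over isomorphism types and put
$$f_{uv}=\sum_{T:\ e(T)\le K}\frac{c(T)}{\mathrm{aut}(T)}\,\#\{\text{common copies of }T\text{ at }(u,v)\}.$$
This has degree at most $2K$. By Lemma 2, the copies with $\varphi_1\neq\varphi_2$ contribute a matrix of expected squared norm $o(n)$.

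The remaining copies lie on the diagonal and evaluate the truncated expansion in $H$. Rooted subtree counts in $H$ have bounded moments, so their second moments converge to those in $\mathcal T$. For large $K$, (2) gives an error of at most $1-y(a+)+\epsilon$. ∎

### 5.2 Polynomials Recover Nothing outside the Closure

In this subsection $\pi^*$ is uniform, and we separate signal from noise. Define $q'$ and $\mu$ by
$$1-q'=\frac{1-2q+qs}{1-q},\qquad e^{-\mu}=\frac{1-q}{1-q'}.$$
Then $q'\sim q$ and $\mu\sim\lambda/n$. Let $H$ now be the multigraph with independent $\mathrm{Pois}(\mu)$ edge multiplicities, and let $N_1,N_2\sim\mathcal G(n,q')$ be independent. After merging parallel edges,
$$G_1=H\cup N_1,\qquad G_2=\pi^*(H)\cup N_2$$
have exactly the law of Definition 1.

**Proposition 1.** Let $\alpha=n^{-o(1)}$ and $0<b<a$, and let $C=\mathrm{cl}_{b,\sqrt n}(I_0)$ in this multigraph. For $D\le n^{(a-b)/12}$,
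$$\mathrm{MMSE}_{\le D}\ge1-\mathbb E|C|/n-o(1).$$

The proof occupies the rest of the subsection. Put $\gamma=(a-b)/4$, so that $D\le n^{\gamma/3}$. A cycle is *short* if its length is at most $3/\gamma$. The notation $n^{o(j)}$ means $(n^{o(1)})^j$, uniformly in $j$.

**Conditioning.** Let $J=H-C$ and $n'=n-|C|$. Call the edges between $J$ and $C$ *legs*. Let $\mathcal F$ record $I_0$, $C$, $H[C]$, $\pi^*|_C$, and the isomorphism type of $J$ with the number of legs at each vertex.

By Lemma 1, a given set is the closure exactly when it is closed and reachable by minimal moves. Reachability depends only on $I_0$ and $H[C]$. Closedness depends only on the type of $J$ with its leg counts. Hence, given $\mathcal F$, the graph $J$ is placed in $G_1$ and in $G_2$ by independent uniform bijections, and the legs have independent uniform endpoints in $C$.

Encode this by a doubled graph $\hat J$. Take two copies of $J$, on vertex sets $V_1$ and $V_2$. For each leg at $x$, add a *leg vertex* adjacent to both copies $x_1,x_2$ of $x$. A random placement $\varphi$ maps

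- $V_1$ bijectively to the positions $[n]\setminus C$ of $G_1$,
- $V_2$ bijectively to the positions $[n]\setminus\pi^*(C)$ of $G_2$,
- each leg vertex to a uniform pair $(u,\pi^*(u))$ with $u\in C$.

Each edge of $\hat J$ is thereby sent to a *coordinate*, meaning a vertex pair of $G_1$ or of $G_2$.

We work on the event $\mathcal E\in\mathcal F$ that $n'\ge n/\log n$, that $|C|\ge\alpha n/2$, and that:

- $\hat J$ has maximum degree $n^{o(1)}$;
- $n^{o(1)}$ vertices of $J$ lie on short cycles;
- any $v\le\sqrt n$ vertices of $J$ span at most $(1+\gamma/3)v$ edges.

By Lemma 7, $\mathbb E[n'\mathbf 1_{\mathcal E}]=n-\mathbb E|C|-o(n)$.

Call $F\subseteq\hat J$ *regular* if it has no short cycle inside $V_1$ or inside $V_2$. On $\mathcal E$, each vertex lies in at most $n^{o(j)}$ connected subgraphs with $j$ edges. At most $n^{o(j)}$ vertices lie in an irregular one.

**Lemma 5.** Let $F\subseteq\hat J$ have $j\ge1$ edges, no isolated vertex, and at most $2D$ vertices in $V_1\cup V_2$. On $\mathcal E$,
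$$(1-a/2)j-|V(F)|\le-\gamma j-\mathbf 1\{F\text{ regular}\}.$$

*Proof.* Suppose that $F$ has $v_i$ vertices in $V_i$ and $e_i$ edges touching them, of which $m_i$ end at leg vertices. Since $C$ is closed, $(1-b)e_i\le v_i$, that is,
$$(1-a)e_i-v_i\le-4\gamma e_i.\tag{3}$$
Sparsity gives $e_i-m_i-v_i\le\gamma v_i/3\le2\gamma e_i/3$. If $F$ is regular, then either $F[V_i]$ is a forest or $e_i>3/\gamma$. In all cases with $e_i\ge1$,
$$e_i-m_i-v_i\le\gamma e_i-\mathbf 1\{F\text{ regular}\}.\tag{4}$$

If $e_1,e_2\ge1$, use $|V(F)|\ge\sum_i(v_i+m_i/2)$. The quantity in the lemma is then at most half the sum of the left sides of (3) and (4) over $i=1,2$, which suffices. If $e_2=0$, the quantity equals $(e_1-m_1-v_1)-aj/2$, and we use (4) with $a/2\ge2\gamma$. The case $e_1=0$ is symmetric. ∎

**Difference operators.** Fix a multilinear polynomial $f$ of degree at most $D$. Set to $1$ the coordinates of $H[C]$ and of its image in $G_2$. Write $\langle\cdot\rangle$ and $\|\cdot\|$ for the mean and the $L^2$ norm under $(N_1,N_2)$.

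For a coordinate $e$, let $\Delta_ef=f|_{e=1}-f$. These operators commute, do not raise the degree, and satisfy $\Delta_e^2=-\Delta_e$. For a word $w$ whose letters are coordinates, let $\Delta_w$ be the corresponding product. Then $\Delta_wf=0$ if $w$ has more than $D$ distinct letters. The Fourier expansion gives $\sum_e\|\Delta_ef\|^2\le(D/q')\|f\|^2$, and hence
$$\sum_{|w|=i}\|\Delta_wf\|^2\le(D/q')^i\|f\|^2.\tag{5}$$

A *state* $\xi$ consists of a set $U\subseteq V(\hat J)$ and, for $i=1,2$, a set of $|U\cap V_i|$ positions in $G_i$. Its *depth* $|\xi|$ is the number of vertices outside $U$. Define
$$A_\xi=\mathbb E_\varphi\prod_{e\in E(\hat J[U])}(1+\Delta_{\varphi(e)}),$$
where $\varphi$ is a random placement of $U$ using these positions. Let $A$ be the operator of the full state. It averages $f$ over the hidden placement, so Jensen's inequality gives
$$\|Af\|^2\le\mathbb E[f^2\mid\mathcal F].\tag{6}$$

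Expand the product and group the edge subsets by the component $F$ of a vertex $x\in U$:
$$A_\xi=\sum_{F\ni x\text{ connected}}\mathbb E_\varphi\big[\Delta_{\varphi(F)}A_{\xi-F}\big].\tag{7}$$
Here $\varphi(F)$ lists the images of the edges of $F$ in a fixed order. The state $\xi-F$ omits the vertices of $F$ and their positions. The term $F=\{x\}$ is the *trivial term*. The same expansion holds after conditioning on $\varphi(x)$.

If $F$ has more than $2D$ vertices in $V_1\cup V_2$, then $\varphi(F)$ has more than $D$ distinct letters and its term annihilates $f$. For any other nontrivial $F$ with $j$ edges, the word $\varphi(F)$ determines the placement of $F$ up to $2^j$ choices. At depth $O(\sqrt n)$, every free vertex has at least $n^{1-o(1)}$ equally likely images. So if the positions of $\kappa$ vertices of $F$ are prescribed, Lemma 5 gives
$$\sum_w\mathbb P\{\varphi(F)=w\}^2\le\max_w\mathbb P\{\varphi(F)=w\}\le (q')^j\,n^{\kappa-\mathbf 1\{F\text{ regular}\}-\gamma j+o(j)}.\tag{8}$$

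The next lemma controls all states at once. Define
$$M(w)=\max_\xi2^{-|\xi|}|\langle\Delta_wA_\xi f\rangle|,\qquad M_j(w)^2=\sum_{|w'|=j}M(ww')^2,\qquad \nu=\sup_{j\ge0}(q'/D)^{j/2}M_j(\emptyset).$$

**Lemma 6.** On $\mathcal E$ and for large $n$, we have $\nu\le2\|Af\|+2\delta_f$, where $\delta_f=2^{-\sqrt n}(2n)^D\|f\|_\infty$.

*Proof.* We always have $|\langle\Delta_wA_\xi f\rangle|\le2^D\|f\|_\infty$. At most $n^{2D}D^i$ words of length $i$ have at most $D$ distinct letters. So $\nu$ is finite, and states of depth above $\sqrt n$ contribute at most $\delta_f$ to it.

Every other state is reached from the full state by at most $\sqrt n$ single removals. Consider one removal, from $\xi$ of depth $d$ to $\xi'$, which removes the vertex $x$. Expand $A_\xi$ at $x$ by (7). If $x$ is a leg vertex, the trivial term is $A_{\xi'}$.

Otherwise $\xi'$ also omits a specified position $u$. The trivial term is then an average of operators $A_{\xi''}$, where $\xi''$ omits $x$ and a uniform position $u'$. When $u'\ne u$, expand $A_{\xi''}$ at the random vertex occupying $u$, and expand $A_{\xi'}$ at the random vertex occupying $u'$. These two trivial terms coincide: both omit $x$, a uniform further vertex $x'$, and the positions $u,u'$.

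Thus $A_\xi-A_{\xi'}$ is an average of signed sums of at most three remainders. Each remainder consists of the nontrivial terms of an expansion (7). The first has no prescribed position. The other two have one prescribed position and are averaged over $x'$.

Apply $\langle\Delta_w(\cdot)f\rangle$ to a remainder. By Cauchy–Schwarz, a subgraph $F$ with $j$ edges contributes at most
$$2^{d+1+2j}\Big(\sum_{w'}\mathbb P\{\varphi(F)=w'\}^2\Big)^{1/2}M_j(w).$$
By (8), the square root is at most $(q')^{j/2}n^{-\gamma j/2+o(j)}$, unless $F$ is irregular and has a prescribed position. That case loses a factor $n^{1/2}$, but it occurs for only $n^{o(j)}$ of the $n^{1-o(1)}$ choices of $x'$.

Sum over $F$ and over the removals, using $\sum_{d<|\xi|}2^d\le2^{|\xi|}$. Every state of depth at most $\sqrt n$ satisfies
$$2^{-|\xi|}|\langle\Delta_wA_\xi f\rangle|\le|\langle\Delta_wAf\rangle|+\sum_{j\ge1}(q')^{j/2}n^{-\gamma j/3}M_j(w).$$
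Take $\ell^2$ norms over words of length $i$, multiply by $(q'/D)^{i/2}$, and use (5). This gives
$$\nu\le\|Af\|+\delta_f+\nu\sum_{j\ge1}\big(D^{1/2}n^{-\gamma/3}\big)^j.$$
The last sum is at most $2n^{-\gamma/6}\le1/2$. ∎

*Proof of Proposition 1.* Fix $u\notin C$ and $v\notin\pi^*(C)$. Conditioning on $\pi^*(u)=v$ amounts to choosing a uniform vertex $x$ of $J$ and prescribing $\varphi(x_1)=u$ and $\varphi(x_2)=v$. Expand as in (7), with $F$ the union of the components of $x_1$ and $x_2$.

The term with no edges is at most $4\nu$ in absolute value. For the other terms, discard isolated vertices of $F$ and apply Cauchy–Schwarz and (8) with $\kappa\le2$. Irregular subgraphs are again absorbed by the average over $x$. On $\mathcal E$ we obtain
$$\big|\mathbb E[f\mid\pi^*(u)=v,\mathcal F]\big|\le\nu\Big(4+n^{1/2}\sum_{j\ge1}(D^{1/2}n^{-\gamma/3})^j\Big)\le3n^{1/2-\gamma/6}\nu.\tag{9}$$

Now let $(f_{uv})$ have error at most $1$, so that $\mathbb E\sum f_{uv}^2\le4n$. Given $\pi^*$ and $I_0$, the corresponding pairs of edge indicators are independent, and each of their four outcomes has probability at least $n^{-2}$. In an orthonormal product basis, $f_{uv}$ has at most $(2n^2)^D$ terms, with basis functions bounded by $n^D$. Hence
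$$\|f_{uv}\|_\infty\le n^{3D}\,\mathbb E[f_{uv}^2\mid\pi^*,I_0]^{1/2},$$
and so $\mathbb E\sum_{u,v}\delta_{f_{uv}}=n^{-\omega(1)}$.

Apply (9) to each $f_{uv}$, multiply by $\mathbb P\{\pi^*(u)=v\mid\mathcal F\}=1/n'$, and sum over the $(n')^2$ pairs. Lemma 6, (6) and Cauchy–Schwarz give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{u\notin C}f_{u\pi^*(u)}\Big]\le6n^{1/2-\gamma/6}\sqrt{4n}+o(1)=o(n).$$
The total squared error is therefore at least
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{u\notin C}\big(1-2f_{u\pi^*(u)}\big)\Big]\ge n-\mathbb E|C|-o(n).\qquad∎$$

### 5.3 Completing the Proofs of Theorems 2 and 4

For the lower bound in Theorem 2, choose $b'<b<a$ with $y(b')\le y(a-)+\epsilon/2$. Lemma 8(1) in Appendix C gives $\mathbb E|C|\le(y(b')+o(1))n$. Now apply Proposition 1.

For Theorem 4(2), we may take $\alpha=\lambda^{-1/a-\epsilon}$. Extra seeds cannot increase the optimal error, since one can discard them at random and average the resulting polynomials. Because $r_b/(r_b-1)=1/b$, we can choose $b<a$ and a large constant $K$ such that $\rho=(1-1/K)r_b$ satisfies
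$$\rho>1,\qquad \rho/(\rho-1)<1/a+\epsilon.$$
Suppose $|C|\ge K|I_0|$, and stop the moves when the size first reaches $K|I_0|$. The resulting set has $v\le K|I_0|+\sqrt n=O(\alpha n)$ vertices and spans at least $r_b(v-|I_0|)\ge\rho v$ edges. This contradicts Lemma 7(2). So $|C|=o(n)$ with high probability, and Proposition 1 finishes the proof. ∎

## Appendix A Proof of Theorem 3

Fix $b<a$ and let $C=\mathrm{cl}_{b,n}(I_0)$ in $H=G_1\wedge G_2$. Since $y(b)\ge y(a)$, Lemma 8(2) gives $|C|\le(y(b)+o(1))n$ with high probability.

The posterior weight of a permutation extending $\pi_0$ is proportional to $z$ raised to its number of common edges, where
$$z=\frac{1-2q+qs}{p(1-s)^2}\sim\frac1p.$$
Let $S\supseteq I_0$ and $m=n-|S|$, and fix a small $c>0$. The permutations whose fixed-point set is exactly $S$ have total weight at most $z^{e(S)}n^{m+4cn}$. This follows from Lemma 4(2) if $m\ge n^{1-c}$, and from Lemma 4(1) otherwise.

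The permutations fixing $S\cap C$ pointwise have total weight at least
$$z^{e(S\cap C)}(m+|S\setminus C|)!\ \ge\ z^{e(S\cap C)}n^{m+|S\setminus C|}e^{-n}.$$
Since $C$ is closed, $e(S)-e(S\cap C)\le r_b|S\setminus C|$. The posterior probability of the fixed-point set $S$ is thus at most
$$e^n\,n^{4cn-(1-r_b(1-a)-o(1))|S\setminus C|}.$$
Here $r_b(1-a)<1$, there are at most $2^n$ sets, and $c$ is arbitrary. So with high probability a posterior sample agrees with $\pi^*$ on only $o(n)$ vertices outside $C$.

Let $P_{uv}$ be the posterior probability that $\pi^*(u)=v$. The expected number of agreements of a posterior sample is $\mathbb E\sum P_{uv}^2$. Letting $b\uparrow a$, we obtain
$$\mathbb E\sum_{u,v}P_{uv}^2\le(y(a)+o(1))n.\tag{10}$$

Let $\sigma$ be the output in Theorem 1. It has $o(n)$ wrong pairs in expectation, so
$$\mathbb E\sum_{(u,v)\in\sigma}P_{uv}^2\ge\mathbb E\sum_{(u,v)\in\sigma}(2P_{uv}-1)=\mathbb E|\sigma|-o(n)\ge(y(a)-\epsilon-o(1))n.$$
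Together with (10), this gives $\mathbb E|\sigma|\le(y(a)+o(1))n$. It also shows that the rows $u$ left unmatched by $\sigma$ contribute at most $(\epsilon+o(1))n$ to (10). By Cauchy–Schwarz, the expected number of agreements of any estimator is at most
$$\mathbb E\sum_u\max_vP_{uv}\le(y(a)+\sqrt\epsilon+o(1))n.$$
Let $\epsilon\to0$. ∎

## Appendix B Proof of Lemma 4

We use the edge-orbit decomposition of [CK17, WXY22], and treat short orbits separately in the spirit of [DD23].

Fix a saturated $\sigma$ with $m$ wrong pairs. At most $mn$ vertex pairs $e$ in its domain contain a wrongly matched vertex. The map $e\mapsto\sigma(e)$ splits them into paths and cycles, called *orbits*. The quantity $\mathrm{bad}(\sigma)$ is the sum of $\chi_e=G_1(e)G_2(\sigma(e))$ over these pairs, and different orbits are independent.

For $z\ge1$, bound $z^{\mathrm{bad}(\sigma)}$ by $\prod_e(1+z\chi_e)$ and expand. A subset of an orbit is either a whole cycle or a union of maximal runs of consecutive elements. Distinct maximal runs involve disjoint vertex pairs.

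A run of length $j$ has expected weight $z^jq^2(\lambda/n)^{j-1}$. For both choices of $z$ below, all runs together have weight $O(mnzq^2)=O(m)$. A whole cycle of length $L$ has expected weight $(z\lambda/n)^L$. On such a cycle, $\sigma^L$ either fixes or swaps the endpoints of each pair. There are at most $m$ swapping orbits, because swapped endpoints are antipodal on a cycle of $\sigma$. Every cycle of length $1$ is swapping.

*Part 1.* Take $z=n^{(1-a)/3}$. Whole cycles have total weight at most $m+mn(z\lambda/n)^2=O(m)$. Therefore $\mathbb Ez^{\mathrm{bad}(\sigma)}\le e^{O(m)}$, and
$$\mathbb P\{\mathrm{bad}(\sigma)\ge Rm\}\le e^{O(m)}n^{-3m}.$$
Sum over the at most $n^{2m}$ saturated matchings and over $m\ge1$.

*Part 2.* Put $L_0=\lceil1/a\rceil$. Call an orbit *special* if it is a non-swapping cycle of length $L\le L_0$. The other whole cycles have total weight $O(m)$.

For $2\le L\le L_0$, let $t_L$ count the special orbits of length $L$ on which every $\chi_e$ equals $1$. Let $n_L$ count the vertex cycles of $\sigma$ of length $L$. Since $\binom{mn}t\le e^mn^t$, any prescribed values $(t_L)$ satisfy
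$$\mathbb E\big[z^{\mathrm{bad}(\sigma)};(t_L)\big]\le e^{O(m)}\prod_L\binom{mn}{t_L}\Big(\frac{z\lambda}n\Big)^{Lt_L}\le e^{O(m)}n^{\sum t_L}.\tag{11}$$

The number of $\sigma$ with given $m\ge n^{1-c}$ and $(n_L)$ is at most
$$e^{O(m)}n^{cm+m-\sum n_L}.\tag{12}$$
To see this, choose the wrongly matched vertices in at most $(en^c)^m$ ways. Label one vertex on each counted cycle by the cycle length. Then choose the images, noting that the last image on each counted cycle is forced.

For $j\le L_0$, the numbers $t_2,\dots,t_j$ are at most those of the permutation that keeps the cycles of $\sigma$ of length at most $j$ and fixes everything else. By the same count, there are at most $e^{O(m)}n^{cm+\sum_{L\le j}(L-1)n_L}$ such permutations. Each attains at least the values $t_2,\dots,t_j$ with probability at most
$$e^{O(m)}\prod_{L\le j}\big(n(\lambda/n)^L\big)^{t_L}.$$
A union bound over the $n^{O(1)}$ parameter choices shows that, with high probability, every $\sigma$ with $m\ge n^{1-c}$ satisfies
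$$\sum_{L\le j}(L-1)(t_L-n_L)\le2cm\qquad\text{for all }j\le L_0.$$

Summation by parts against the decreasing weights $1/(L-1)$ gives $\sum_L(t_L-n_L)\le2cm$. By (11) and (12), the terms satisfying this inequality have total expectation at most $e^{O(m)}n^{(1+3c)m}$. Markov's inequality and a union bound over $m$ finish the proof. ∎

## Appendix C Closures in Sparse Random Graphs

Here $H$ is either $\mathcal G(n,\lambda/n)$ or the multigraph of Section 5.2. Double edges count as cycles. Let $B_t(u)$ be the marked ball of radius $t$ around $u$.

**Lemma 7.** The following hold with high probability.

1. The maximum degree is $n^{o(1)}$, and $n^{o(1)}$ vertices lie on cycles of any fixed length. For constant $\lambda$, the sum of squared degrees is $O(n)$.
2. For fixed $\rho>1$ there is $c_\rho>0$ such that every nonempty set of $v\le c_\rho\lambda^{-\rho/(\rho-1)}n$ vertices spans fewer than $\rho v$ edges.
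3. For fixed $t$ and any given property of marked rooted trees, the fraction of $u$ for which $B_t(u)$ has that property is within $o(1)$ of its probability for the first $t$ generations of $\mathcal T$.

*Proof.* Part 1 follows from standard tail and moment bounds. For part 2, the failure probability at size $v$ is at most
$$\big[(en/v)(e\lambda v/(\rho n))^\rho\big]^v,$$
and these bounds sum to $o(1)$ for small $c_\rho$. For part 3, the balls have $n^{o(1)}$ vertices. Breadth-first exploration therefore couples two balls with two independent trees with probability $1-o(1)$. Apply Chebyshev's inequality. ∎

**Lemma 8.** Let $\lambda$ and $\alpha$ be constant. The following hold with high probability.

1. If $0<b'<b$, then $|\mathrm{cl}_{b,\sqrt n}(I_0)|\le(y(b')+o(1))n$.
2. If $\lambda(1-y(b))<1$, then $|\mathrm{cl}_{b,n}(I_0)|\le(y(b)+o(1))n$.

*Proof.* (1) We use the observation of Janson and Thomason [JT08] that small subsets of a sparse random graph break easily into bounded pieces. Choose constants in the following order.

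- Put $\eta=\min\{1,(r_b-r_{b'})/6\}$.
- Take any $\delta>0$ so small that sets of $v\le2\delta n$ vertices span at most $(1+\eta)v$ edges.
- Take $d$ so that at most $\eta\delta n$ edges touch vertices of degree above $d$.
- Put $K=\lceil d/\eta\rceil+1$.
- At parameter $b'$, take $t$ with $\mathbb P\{X^{(t)}<1=X^{(t+K)}\}<\eta\delta/(2d)$.

Let $S$ consist of the seeds and of all $u$ for which $B_t(u)$ is a tree with root value $1$ at parameter $b'$. Then $|S|\le(y(b')+o(1))n$. Let $Z$ be the union of all minimal $(b',K)$-moves from $S$.

Suppose that $u$ lies in such a move $W$ and that $B_{t+K}(u)$ is a tree. A minimal move is connected, so every neighbor of $W$ in $S$ has its $t$-ball inside this tree. These neighbors therefore lie in the $(b',\infty)$-closure of the seeds within the tree. By Lemma 1, so does $W$. Thus $u$ has value $1$ at depth $t+K$ but not at depth $t$. Lemma 7(3) gives $|Z|\le\eta\delta n/d$.

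Suppose that $(b,\sqrt n)$-moves from $S$ can add $\delta n$ vertices. Stopping them at that point gives a set $W$ with $\delta n\le|W|\le2\delta n$ and $e(W\mid S)\ge r_b|W|$. Remove from $W$ the vertices of $Z$ and those of degree above $d$. This loses at most $2\eta|W|$ edges.

In each remaining component with $v>K$ vertices, delete at most $\eta v+1\le2\eta v$ edges to leave a spanning tree. Root this tree and repeatedly detach a minimal descendant subtree with at least $1/\eta$ vertices. This cuts at most $\eta v$ further edges and leaves pieces of size at most $K$.

The pieces avoid $Z$, so none is a $(b',K)$-move. Therefore
$$e(W\mid S)\le(r_{b'}+5\eta)|W|<r_b|W|,$$
a contradiction. Hence $|\mathrm{cl}_{b,\sqrt n}(I_0)|\le|S|+\delta n$, and $\delta$ may be arbitrarily small.

(2) Let $\bar X^{(t)}$ be the root value on the first $t$ generations of $\mathcal T$ when all of generation $t$ is also marked. It decreases to a limit $\bar X\ge X$. Both limits satisfy (1), so
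$$\bar X-X\le\mathbf 1\{\text{root unmarked}\}\sum_i(\bar X_i-X_i)\,\mathbf 1\Big\{\sum_{i'\ne i}(X_{i'}-b)_+<1\Big\},$$
where $i,i'$ run over the children of the root. Because the offspring law is Poisson, taking expectations gives
$$\mathbb E(\bar X-X)\le\lambda(1-y(b))\,\mathbb E(\bar X-X).$$
So $\bar X=X$ almost surely, and $\mathbb P\{\bar X^{(t)}=1\}\downarrow y(b)$.

Suppose that $B_t(u)$ is a tree. Within it, take the $(b,\infty)$-closure of the seeds and the boundary sphere. Adding all vertices outside the ball gives a closed subset of $H$ containing $I_0$. By Lemma 1, $u\in\mathrm{cl}_{b,n}(I_0)$ therefore forces root value $1$ when the boundary is marked. Apply Lemma 7(3) and let $t\to\infty$. ∎
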